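# Feedback in Unequal Contests: Escalation and Surplus Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much revenue interim feedback can raise in a $T$-stage all-pay auction between two players with known values $V>1$ and $1$. Bids lie on a grid whose step tends to zero, and feedback may be random, private, and dependent on both players' bids. For $T\ge4$, the best revenue over all feedback policies and sequential equilibria lies, in the limit, between
$$\min\Big\{V,\;T-2+\frac1{4(T-2)}\Big\}\quad\text{and}\quad\min\Big\{V,\;T-2+\frac1{4(T-3)}\Big\}.$$
Public feedback already approaches $\min\{V,T-2\}$. Feedback alone can therefore extract the entire surplus, and for large $V$ this takes about $V+2$ stages. Under rank feedback, in contrast, revenue converges to the one-shot level for every horizon and in every Nash equilibrium.

## 1 Introduction

Rivals are seldom evenly matched. An incumbent may gain far more from a patent than an entrant does, and one lobby may care far more about a bill than another. Such contests generate little effort, because the favorite only has to spend enough to beat the underdog. The usual remedies change the rules through handicaps, head starts or minimum bids. An organizer who cannot change the rules may still control what the rivals learn as the contest unfolds.

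Goel, Yan and Zeidel [7] find that this control is worthless between equals. In their two-stage all-pay auction, feedback publicly reveals either the cell of a partition containing each first-stage bid, or the players' ranks. Every sequential equilibrium with pure first-stage bids raises the one-shot revenue. They also identify a *sunk cost effect*: after a coordination failure, a rational player may bid more in total than the prize is worth.

In this paper, we determine how far their irrelevance result is from extending to unequal players and longer horizons. The strong player values the prize at $V>1$ and the weak player at $1$. A one-shot auction raises $\frac12+\frac1{2V}$, and a visible preemptive bid by the strong player raises $1$. We show that with $T\ge4$ stages and a fine bid grid, a public feedback policy has a sequential equilibrium raising nearly $\min\{V,T-2\}$. The policy randomizes and uses both players' bids. It turns the sunk cost effect into a threat. If the strong player bids too little, the weak player is led to chase him, and at each stage she rationally believes that one more bid will win.

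We then prove a lower bound on the strong player's payoff that holds for every feedback policy and every sequential equilibrium. For $T\ge4$ it caps revenue at $T-2+\frac1{4(T-3)}$, up to a grid error. The cap is not obvious, since the weak player may be willing to bid up to $1$ in each of the $T$ stages. A second construction, with private feedback, matches the cap to within $\frac1{4(T-2)(T-3)}$. For example, if $V=10$, limiting revenue is $0.55$ with one stage and at most $9+\frac1{32}$ with eleven. With twelve stages it can be the full $10$.

One part of the irrelevance result does extend. Under rank feedback, revenue converges to the one-shot level as the grid becomes fine, for all values, horizons and mixed equilibria.

### Literature review

The one-shot auction is solved by Hillman and Riley [9] and Baye, Kovenock and de Vries [1]. Apart from [7], the closest work concerns the timing of bids. Konrad and Leininger [11] study preemption when players choose when to move. Hirata [10] shows that a small bias toward early bids brings revenue in a two-stage auction close to the second-highest value. That is the best benchmark we know of that rests on timing or the disclosure of bids. Franke, Leininger and Wasser [6] reach the highest value by biasing the allocation rule, which here stays unbiased.

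Escalation through sunk bids goes back to Shubik's dollar auction [16]. Ely and Szydlowski [5] lead a single agent on by gradual disclosure, and our chase borrows this idea. In our setting the goalpost is a rival's bid, which must itself be optimal. Ely, Georgiadis, Khorasani and Rayo [4] design feedback together with the prize rule when success is random.

Our policies act as mediators in the sense of Myerson [14]. Sugaya and Wolitzky [17] show that it can matter whether a mediator may tremble, and ours may not. Encrypting a public announcement with players' private inputs follows Lehrer and Sorin [13], although here the inputs are costly bids. Bergemann, Brooks and Morris [2] use upward deviations to obtain bounds across information structures. Our analysis of rank feedback ends with a zero-sum argument of the kind Pavlov [15] uses for correlated equilibria. Chen [3] studies disclosure about values rather than bids.

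Section 2 sets up the model, Section 3 gives the results, and Section 4 concludes. Longer proofs are in the Appendix.

## 2 Model

### 2.1 Multi-stage all-pay auction

Player 1 (he) values a prize at $V$, and player 2 (she) values it at $1$. Values are common knowledge, and $V>1$ unless stated otherwise. Let $\delta=1/N$ for a positive integer $N$, and call the nonnegative multiples of $\delta$ *grid numbers*.

In each of $T\ge2$ stages, the players simultaneously submit bids from $\{0,\delta,\dots,B\}$, where $B\ge V$ is a grid number. Their totals after stage $t$ are $x_t$ and $y_t$, and their final totals are $X=x_T$ and $Y=y_T$. Each pays their final total. The higher total wins, and a fair coin breaks ties.

Define player 1's *loss* and player 2's payoff by
$$L=X+V\cdot\mathbf 1\{2\text{ wins}\},\qquad W=\mathbf 1\{2\text{ wins}\}-Y .$$
Expected payoffs are $u_1=V-\mathbb E[L]$ and $u_2=\mathbb E[W]$.

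### 2.2 Feedback policy

The auctioneer commits to a *feedback policy*. The policy draws a hidden state from a finite set. After each stage $t<T$, it sends each player a message determined by the state and all bids so far. Players observe and remember only their own bids and messages.

A policy is *public* if the two messages always coincide. The partition policies of [7] are public. So is *rank feedback*, which announces after each stage whose total is higher, with ties broken by a fair coin.

### 2.3 Sequential equilibrium

Each policy defines a finite game with perfect recall. A *sequential equilibrium* [12] consists of strategies $\sigma$ and beliefs such that $\sigma$ is optimal at every information set. The beliefs must be limits of the Bayesian beliefs generated by completely mixed profiles $\sigma^m\to\sigma$. Players may randomize at every stage.

### 2.4 Total equilibrium bids

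Revenue is $R=\mathbb E[X+Y]$. Either player can bid zero throughout, so $u_1,u_2\ge0$ in equilibrium. Hence
$$R\le \mathbb E[X]+\Pr[2\text{ wins}]\le \mathbb E[L]\le V. \tag{1}$$
Let $R_T(\delta)$ be the supremum of $R$ over all policies and their sequential equilibria. Let $R^{\rm pub}_T(\delta)$ be the supremum when policies must be public.

## 3 Theoretical Results

### 3.1 Extraction result

With one stage and continuous bids, equilibrium revenue is $\frac12+\frac1{2V}$ and player 1 keeps $V-1$ [1, 9]. Our main result says how quickly feedback can take this rent away.

**Theorem 1.** *Let $V>1$ and $T\ge4$.*

*(a) For every $\delta$,* $\;R_T(\delta)\le\min\big\{V,\;T-2+\frac1{4(T-3)}+(2T-5)\delta\big\}$.

*(b)* $\;\liminf_{\delta\to0}R_T(\delta)\ge\min\big\{V,\;T-2+\frac1{4(T-2)}\big\}$.

*(c)* $\;\liminf_{\delta\to0}R_T^{\rm pub}(\delta)\ge\min\{V,\;T-2\}$.

We first bound the strong player's loss and then construct the policies.

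### 3.2 The strong player's guarantee

Fix a sequential equilibrium $\sigma$. Write $\Pr_x$ and $\mathbb E_x$ for play in which player 1 bids $x$ in stage 1 and all other moves follow $\sigma$. The first step shows that his low opening bids cannot all be punished at player 2's expense, even if none occurs on path.

**Lemma 1.** *There is a grid number $x<1$ with $\mathbb E_x[W]\ge0$.*

After such a bid, player 1 can be made to pay only through threats. When he bids in stage 2, just $T-2$ stages remain in which player 2 can react, and she never bids more than $1$ in a stage. A larger threat requires her to sink money before he has disobeyed. By Lemma 1, cheap wins must repay that money. But whenever she can win cheaply, his own expected loss is small. The next result measures this tradeoff.

**Proposition 1.** *Let $k\ge2$ be an integer and $T\le k+2$. Under every feedback policy, every sequential equilibrium satisfies*
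$$u_1\ge V-k-\frac1{4(k-1)}-(2k-1)\delta .$$

### 3.3 Chase schemes

Let $T\ge4$ and $k=T-2$. Let $a$ be the largest grid number with $a<1$ and $ka+\delta\le V$. As $\delta\to0$, we have $ka\to\min\{V,k\}>1$. Take $\delta$ small enough that
$$ka>1,\qquad \delta<\tfrac12,\qquad \tfrac1{2k}<a-\delta .$$

After stage 1, the auctioneer quotes player 1 a *price* $P$, which is the total he should reach in stage 2. Player 2 is asked to reach a total $y$ in stage 2, and occasionally a higher total $z$ in stage 3. These requests are only messages and do not bind anyone.

**Definition 1.** A *base lottery* consists of a grid number $d\in(0,\frac1{2k}]$ and a distribution over triples $(P,y,z)$ of grid numbers, called *ordinary states*. Let $\bar y$ be the largest value of $y$, and let $H=\bar y+ka$. We require that $\bar y\le d$ and that $P$ has support $\{d,H\}$. In each ordinary state, either $z=y$, or else $P=d$ and $d<z<1$.

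The lottery is *admissible* if the following hold when $X=P$ and $Y=z$.

- **(A1)** $V\Pr[y>s\mid P=H]\ge\bar y-s$ for all $s\in[0,\bar y]$.
- **(A2)** Given $P=d$, no total above $d$ lowers player 1's expected loss.
- **(A3)** $\mathbb E[W\mid y]>0$ for every positive value of $y$.
- **(A4)** For every positive value of $y$, the event $z=y$ has positive conditional probability. Given $y$ and this event, every total above $y$ is strictly worse for player 2 than $y$.

We now add rare states that make threats credible.

**Definition 2.** The *chase scheme* with parameter $\varepsilon>0$ starts from first-stage bids such that $\bar y\le x_1\le d$ and $y_1$ is at most the smallest value of $y$. It draws a state with probability proportional to the weights below. Here $y$ ranges over its values in the base lottery and $j\in\{1,\dots,k\}$.

| State | Weight | Price | Player 2's prescribed bidding |
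|---|---|---|---|
| ordinary $(P,y,z)$ | base probability | $P$ | reach $y$ in stage 2 and $z$ in stage 3 |
| decoy $(y,j)$ | $\varepsilon$ | $y+ja-\delta$ | reach $y$ in stage 2 |
| chase $(y,j)$ | $\varepsilon^{j+1}$ | $y+ja-\delta$ | reach $y$ in stage 2, then bid $a$ in stages $3,\dots,j+2$ |
| ambush | $\varepsilon^{k+2}$ | $d$ | as in chase $(\bar y,k)$, ending at $H$ |

Messages are private. Player 1 is told his price after stage 1, and should reach it in stage 2 and stay there. In the ambush he also hears an *alarm* after stage $T-1$, which tells him to raise his total to $H+\delta$.

Player 2 is told $y$ after stage 1. Before each of the stages $3,\dots,T$ she is told only her next move: *advance* (bid $a$), *finish at $z$* (when $z>y$), or *stop* (bid zero).

Two rules handle deviations.

- **(R1)** If $x_2$ falls short of the price, player 2 is told to advance in every stage from 3 on.
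- **(R2)** Once player 2 disobeys, all her later messages are blank, regardless of (R1). If she disobeys before stage $T$ and the price is $d$, player 1 hears the alarm after stage $T-1$.

Call an information set *regular* if it has positive probability when both players obey. An obedient player stays at regular sets whatever the opponent does. Under (R1) player 2 sees the messages of chase $(y,k)$, and the alarm in (R2) looks to player 1 like the ambush.

The weights determine what each player believes. When told to advance for the $j$-th time, player 2 is nearly sure that this bid will win. When quoted $y+ja-\delta$, player 1 is nearly sure that he will not be chased.

**Lemma 2.** *Fix an admissible base lottery and take $\varepsilon$ small enough. Against an obedient opponent and under Bayesian beliefs, obedience is optimal at every regular information set from stage 2 on, except possibly where player 2 has heard only "$y=0$" and "stop".*

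Our first use of the scheme is as an off-path threat that supports an immediate payment.

**Proposition 2.** *Let $k=T-2\ge2$ and $\rho<k+\frac1{4k}$. For all sufficiently small $\delta$ and every grid number $r$ with $1\le r\le\min\{V,\rho\}$, some feedback policy has a sequential equilibrium in which player 1 bids $r$ in stage 1 and all other bids are zero.*

Our second use runs the scheme on path. The first-stage bids serve as encryption keys, so all messages can be announced publicly.

**Proposition 3.** *Let $T\ge4$ and $\eta>0$. For all sufficiently small $\delta$, some public policy has a sequential equilibrium with $R\ge\min\{V,T-2\}-\eta$.*

*Proof of Theorem 1.* Part (a) follows from (1) and Proposition 1 with $k=T-2$. For (b), take the largest $r$ allowed in Proposition 2, let $\delta\to0$, and then let $\rho\uparrow k+\frac1{4k}$. Part (c) is Proposition 3. ∎

In particular, let $V\ge3$ be an integer. Then $R_T(\delta)\to V$ if and only if $T\ge V+2$, and the same holds for $R_T^{\rm pub}(\delta)$. Sufficiency is part (c), and necessity is Proposition 1 with $k=V-1$.

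### 3.4 Rank feedback

A chase scheme lets the trailing player's messages depend on how much the leader has bid. Rank feedback does not. The leader can then cap his spending without affecting a rival who stays below the cap, and this restores irrelevance.

**Proposition 4.** *Let $V\ge1$ and $T\ge2$. Every Nash equilibrium under rank feedback satisfies*
$$\Big|R-\frac12-\frac1{2V}\Big|\le6\sqrt\delta .$$

Up to the grid error, this extends the revenue conclusion of [7, Proposition 3] to mixed first-stage bids, unequal values and any horizon.

## 4 Conclusion

Between unequal players, the choice of feedback can move revenue from the one-shot level to the entire surplus. From four stages on, each further stage adds almost exactly the weak player's value to the best attainable revenue, until the surplus is exhausted. In the limit of fine grids, private feedback adds at most $\frac1{4(T-3)}$ to what public feedback achieves.

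The constructions concern the auctioneer's preferred equilibrium, and we do not claim that it is unique. For $T\in\{2,3\}$, Proposition 1 bounds revenue by $\frac94+3\delta$ however large $V$ is, but we have not found the optimum. The small gap between parts (a) and (b) of Theorem 1 also remains open.

## Appendix: Proofs for Section 3

### Proof of Lemma 1

We use one observation. If $X\ge1$, then $W\le0$. If also $Y>0$, then the expectation of $W$ over the tie-breaking coin is strictly negative.

Suppose first that $\sigma$ gives positive probability to $x_1<1$. The payoff $u_2\ge0$ is an average of the numbers $\mathbb E_x[W]$, and those with $x\ge1$ are nonpositive. So some $x<1$ has $\mathbb E_x[W]\ge0$.

Suppose instead that $x_1\ge1$ almost surely. The observation gives $Y=0$ almost surely, so player 2 bids zero in stage 1. Let $\sigma^m\to\sigma$ generate the beliefs. Along a subsequence, the law of $x_1$ under $\sigma^m$ conditional on $x_1<1$ converges to some $\nu$. The law of play under $\sigma^m$ conditional on $x_1<1$ then converges to $Q=\sum_x\nu(x)\Pr_x$.

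Consider an information set $h$ and a bid $b>0$ such that, with positive $Q$-probability, player 2's first positive bid is $b$ and is made at $h$. Since $Q(h)>0$, her belief at $h$ has the form
$$\alpha\, Q(\cdot\mid h)+(1-\alpha)\,Q',$$
where $\alpha\in[0,1]$ and $Q'$ is supported on histories with $x_1\ge1$.

She has spent nothing at $h$, so bidding $b$ and then following $\sigma$ must give a nonnegative expected payoff. Under $Q'$ it gives a strictly negative one. Hence $\alpha>0$ and $\mathbb E_Q[W\mid h,b]\ge0$.

These events $(h,b)$ partition $\{Y>0\}$ up to a $Q$-null set, and $W\ge0$ when $Y=0$. Thus $\mathbb E_Q[W]\ge0$, and some $x$ in the support of $\nu$ has the required property. ∎

### Proof of Proposition 1

Take $x$ from Lemma 1 and work under $\Pr_x$. Put $\lambda=\frac1{2(k-1)}\le\frac12$. Let $\tau$ be the first stage with $x_\tau\ge2$, or $T$ if there is none. Then $\tau\ge2$ and $x_{\tau-1}<2$.

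Partition the plays according to $\tau$, player 1's information set at stage $\tau$, and his bid there. Fix a cell $I$ of positive probability, and let $c=\mathbb E_x[L\mid I]$. We will show that
$$V\,\mathbb E_x[W\mid I]+\lambda(c-k)\le\frac{\lambda^2}2+(1+\lambda)\delta. \tag{2}$$

The probabilities of player 1's own past bids cancel in Bayes' rule, so his belief at this information set is the conditional law under $\Pr_x$. His bid is optimal, so $c$ is the least expected loss available to him there. Conditioning on his bid does not change the law of $y_\tau$.

Player 2 never bids more than $1$ at any information set, because stopping for good would be strictly better. For a real number $s\ge x_{\tau-1}$, let player 1 move to the smallest grid number above $s$ and stop. He then wins whenever $y_\tau+T-\tau\le s$. Therefore
$$V\Pr\nolimits_x[\,y_\tau+T-\tau>s\mid I\,]\ge c-\delta-s. \tag{3}$$
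If this move exceeds the cap $B$, then (3) still holds, because stopping at once gives $c\le x_{\tau-1}+V<s+\delta$.

*Case 1: $x_\tau\ge2$.* If player 2 loses, then $W\le-y_\tau$. If she wins, then $Y\ge2$ and $W\le-1$. So $W\le-\min\{y_\tau,1\}$. Apply (3) with $s=k+u$ for $u\in[0,\lambda]$, and use $T-\tau\le k$:
$$-V\,\mathbb E_x[W\mid I]\ge\int_0^\lambda V\Pr\nolimits_x[y_\tau>u\mid I]\,du\ge\lambda(c-k-\delta)-\frac{\lambda^2}2 .$$
This gives (2).

*Case 2: $\tau=T$ and $X<2$.* Here $X$ is constant on $I$. Let $w=V\Pr_x[2\text{ wins}\mid I]$, so that $c=X+w$. The quantity $V\Pr_x[Y>s\mid I]$ is at least $w$ for $s<X$. By (3), it is at least $c-\delta-s$ for $s\ge X$. Put $\theta=(1+\lambda-X)^+$ and integrate over $s\in[0,X+\theta]$:
$$V\,\mathbb E_x[Y\mid I]\ge Xw+\theta(w-\delta)-\frac{\theta^2}2 .$$
The left side of (2) is therefore at most
$$w(1+\lambda-X-\theta)+\theta\delta+\Big[\frac{\theta^2}2+\lambda(X-k)\Big].$$
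The first term is nonpositive, and the second is at most $(1+\lambda)\delta$. The bracket is convex in $X$. At $X=0$ it equals $\frac{(1+\lambda)^2}2-\lambda k=\frac{\lambda^2}2$, and at $X=2$ it equals $\lambda(2-k)\le0$. This gives (2).

Now average (2) over the cells, use $\mathbb E_x[W]\ge0$, and divide by $\lambda$:
$$\mathbb E_x[L]\le k+\frac\lambda2+\Big(\frac1\lambda+1\Big)\delta=k+\frac1{4(k-1)}+(2k-1)\delta .$$
Player 1 is free to open with $x$, so $u_1\ge V-\mathbb E_x[L]$. ∎

### Proof of Lemma 2

The grid is fixed, and $O(\varepsilon)$ refers to $\varepsilon\to0$. Every prescribed stage bid is at most $ka+\delta\le V$, so it is feasible. Note also that $x_1+V\ge H$. Hence player 1's loss is at least $H$ whenever he loses the prize.

**Player 1.** There are three kinds of price. They are distinct, and a price $y+ja-\delta$ identifies $(y,j)$, because $\bar y\le d<a-\delta$.

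*Price $H$.* Obedience wins surely with loss $H$, so bidding more is useless. If he falls short in stage 2, he hears nothing further and faces $Y=y+ka$. A final total below $ka$ then loses. A final total $ka+s$ with $0\le s\le\bar y$ has expected loss at least $ka+s+V\Pr[y>s\mid P=H]$, which is at least $H$ by (A1). Higher totals cost more than $H$.

*Price $P=y+ja-\delta$.* The state is the decoy with probability $1-O(\varepsilon)$, so obedience has expected loss $P+O(\varepsilon)$. A higher total costs at least $P+\delta$. Falling short produces $Y=y+ka$, and hence a loss of at least $\min\{H,y+ka\}\ge P+\delta$.

*Price $d$.* Provided he meets the price, his bids affect neither the messages nor $Y$. It is then enough to check that his prescribed final total is optimal given his last message. Without the alarm, this is (A2). With the alarm, he knows that $Y=H$. The total $H+\delta$ is then optimal, because $H+\delta\le d+V$ and $\delta\le V/2$.

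It remains to rule out falling short of $d$. Without the alarm a total of $1$ wins surely, so by (A2) obedience has expected loss at most $1+O(\varepsilon)$. Falling short produces $Y\ge ka$ and a loss of at least $\min\{V,ka\}=ka>1$.

**Player 2.** By backward induction, it suffices to rule out disobeying in the current stage. After disobeying she hears nothing, so she simply chooses a final total.

*Told $y>0$ before stage 2.* By (A3), obedience earns a positive amount that is bounded away from zero as $\varepsilon\to0$. If she disobeys, then $X\ge H>1$ in every ordinary state, so she earns at most $O(\varepsilon)$.

*Told to finish at $z$.* She knows that the state is ordinary with price $d$, so obedience earns $1-z>0$. Since $3<T$, disobedience sounds the alarm and earns at most $0$.

*Told $y>0$ and then only to stop.* The state is ordinary with probability $1-O(\varepsilon)$, and disobedience can only raise $X$. By (A4), every higher total is strictly worse for small $\varepsilon$.

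*Told to advance for the $j$-th time.* The state is chase $(y,j)$ with probability $1-O(\varepsilon)$. Otherwise it is a longer chase or the ambush. In all these states, $X$ does not depend on her bids. In chase $(y,j)$ we have $X=y+ja-\delta$, and her current total is $y+(j-1)a$. Since $a<1$ and $\delta<\frac12$, her unique best final total in that state is $y+ja$. This total remains best under her belief for small $\varepsilon$. She can reach it by obeying now and never bidding again, so disobeying now gains nothing.

*Told to stop after finishing or advancing.* She knows that she will win without bidding further. ∎

### Completing the strategies

The following standard argument supplies behavior at the information sets that are not regular.

**Lemma 3.** *Suppose behavior is prescribed at a family of information sets, called regular, that includes both first-stage sets. Suppose further that:*

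1. *a player who follows the prescription from a regular set reaches only regular sets, whatever the opponent does;*
2. *there are completely mixed perturbations converging to the prescription under which beliefs at regular sets converge, to limits that do not depend on behavior elsewhere and that put probability one on the opponent being at a regular set;*
3. *under these beliefs, the prescription is optimal at every regular set against the opponent's prescription.*

*Then the prescription extends to a sequential equilibrium.*

*Proof.* For large $m$, fix the $m$-th perturbation at the regular sets. Assign every other information set to a separate agent, who has its owner's payoff and must give each bid probability at least $1/m$. This game among the agents has a Nash equilibrium, and every information set is reached with positive probability in it.

Take a convergent subsequence of strategies and beliefs. The limit is consistent, and by continuity it admits no profitable one-shot deviation at a set that is not regular. By conditions 1–3, it admits none at a regular set. In a finite game with perfect recall, a consistent assessment without profitable one-shot deviations is a sequential equilibrium [8]. ∎

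### Proof of Proposition 2

Put $g=2k-1$ and $\kappa=\min\{V,k\}$. Since $\min\{V,\rho\}<\kappa+\frac1{4k}$, we can fix $p\in\big(\frac1{g^2+1},1\big)$ such that
$$\kappa+\frac1{2k}-p\,\frac{g^2+1}{4k}>\min\{V,\rho\}. \tag{4}$$
Let $n=\lfloor N/(2k)\rfloor-1$ and $d=n\delta$. For $i=1,\dots,n$, let $z_i=1-gi\delta$. From $(g+1)(n+1)\delta\le1$ we get
$$z_i-d\ge g(n-i+1)\delta>0. \tag{5}$$

**The base lottery.** It has two branches.

- With probability $1-p$ the price is $H$. Given this, $y=z=i\delta$ with probability $\delta/V$ for each $i$, and otherwise $y=z=0$.
- With probability $p$ the price is $d$. Given this, $(y,z)=(i\delta,z_i)$ with probability $g\delta/V$ for each $i$, and otherwise $y=z=0$.

Thus $\bar y=d$ and $H=d+ka$. We check admissibility.

- (A1) holds because $\delta\cdot\#\{i:i\delta>s\}\ge d-s$.
- For (A2), a total $s>d$ can help only if $s\ge z_i$ for some $i$. Take the smallest such $i$. The gain in expected prize value is at most $g(n-i+1)\delta$, which is at most $s-d$ by (5).
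- For (A3), $\mathbb E[W\mid y=i\delta]$ is a positive multiple of $pg\cdot gi\delta-(1-p)i\delta$. This is positive by the choice of $p$.
- For (A4), $z=y>0$ implies $P=H$, and $H-y\ge ka>1$.

Player 1's expected loss in the base lottery is $\Lambda=(1-p)H+p(d+gd)$. As $\delta\to0$,
$$\Lambda\to\kappa+\frac1{2k}-p\Big(\kappa-1+\frac1{2k}\Big).$$
We have $\kappa\le k$ and $k-1+\frac1{2k}=\frac{g^2+1}{4k}$. So (4) gives $\Lambda>\min\{V,\rho\}\ge r$ for small $\delta$. Also $H>\Lambda$, because $d+gd<1<H$. Choose $\varepsilon$ small enough that Lemma 2 applies and player 1's expected loss in the chase scheme exceeds $r$.

**The policy.** It depends on player 1's opening bid.

- If $x_1=r$, he hears nothing, and she is told $y=0$ and then always to stop.
- If $x_1=d$, the chase scheme is run.
- Otherwise he hears nothing, and she is told $y=d$ and then always to advance.

A positive first-stage bid by player 2 counts as disobedience. In every branch, disobedience makes her later messages blank.

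Prescribe $x_1=r$, $y_1=0$, and obedience afterward, with no further bids by player 1 after $x_1=r$. The regular sets are those reached under obedience when $x_1\in\{r,d\}$ and $y_1=0$. Condition 1 of Lemma 3 holds, since the third branch sends player 2 the messages of chase $(d,k)$.

**Beliefs.** Give $x_1=d$ probability $1/m$, and give every other unprescribed bid at a regular set probability $1/m^2$. In the limit, player 2 believes that $x_1=r\ge1$ as long as she has heard only "$y=0$" and "stop". Bidding zero is then optimal for her, as it is in stage 1. Player 1 is sure of winning after $x_1=r$, so he rightly stops. At all other regular sets from stage 2 on, the limiting beliefs are those of the chase scheme under obedience, so Lemma 2 applies.

**The opening bid.** Bidding $r$ gives player 1 a loss of $r$, and bidding $d$ gives more. Any other bid leads to $Y=H$, and hence to a loss of at least $\min\{V,H\}\ge r$. Lemma 3 completes the proof. ∎

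### Proof of Proposition 3

Let $k=T-2$, and fix $p\in(0,\frac1{2k})$ with $pk<\eta$. Put $M=k+4$ and $K=M^{T-1}$. Let $d$ be the largest grid number at most $\frac1{2k}$, and let $z^*$ be the smallest grid number at least $\frac12$.

**The base lottery.** Set $y=K\delta$ in every state. The price is $H$ with probability $1-p$ and $d$ with probability $p$. Given price $d$, set $z=z^*$ with probability $\frac1{4V}$. In all other cases, set $z=y$.

For small $\delta$ we have $2y<d$, and the lottery is admissible.

- (A1) holds because $y$ is constant.
- (A2) holds because reaching $z^*$ costs at least $\frac14$ and gains at most $\frac14$.
- (A3) holds because $\mathbb E[W]\ge\frac{p(1-z^*)}{4V}-K\delta>0$.
- For (A4), a total below $d$ never wins. A total in $[d,H)$ wins with conditional probability at most $p<d-y$. Reaching $H$ costs more than $1$.

**Encryption.** With a single value of $y$, each player's message at each stage takes at most $M$ values. Label these values by elements of $\mathbb Z_M$.

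Player 1's *key bids* are the $K$ grid numbers in $(d-K\delta,d]$. Player 2's are the $K$ grid numbers in $[0,K\delta)$. All are valid starting bids for the chase scheme. Identify each of the two sets with $\mathbb Z_M^{T-1}$.

After stage $t$, the auctioneer publicly announces two symbols. Each is one player's message plus the $t$-th coordinate of that player's key, modulo $M$. If a player's opening bid is not a key bid, that player's symbols are replaced by independent uniform ones. Such an opening counts as falling short for player 1, and as disobedience for player 2.

Prescribe a uniformly random key bid, followed by obedience to the decoded messages. The regular sets are those reached with positive probability, so condition 2 of Lemma 3 follows from Bayes' rule.

Consider a player facing an obedient opponent. The opponent's unencrypted messages, and the opponent's totals from stage 2 on, do not depend on the opponent's key. So for every state and every sequence of the player's own bids, each string of $t$ opponent symbols has likelihood $M^{-t}$. These symbols therefore reveal nothing about the state or the opponent's final total, and Lemma 2 applies from stage 2 on. Every such string has positive probability, so condition 1 of Lemma 3 also holds.

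**The opening bids.** All of a player's key bids give the same payoff. Player 1's expected loss is
$$(1-p)(ka+K\delta)+p\big(d+\tfrac14\big)+O(\varepsilon).$$
This is below $ka$ when $\delta$ and then $\varepsilon$ are small. Any other opening leads to $Y=H$ and a loss of at least $\min\{V,H\}\ge ka$.

By (A3), player 2's payoff is positive and bounded away from zero as $\varepsilon\to0$. Any other opening leads to $X\ge H$ in every ordinary state and earns her at most $O(\varepsilon)$.

Lemma 3 now gives a sequential equilibrium. Its revenue is at least $(1-p)ka-O(\varepsilon)$, which exceeds $\min\{V,k\}-\eta$ when $\delta$ and then $\varepsilon$ are small. ∎

### Proof of Proposition 4

Fix a grid number $s\in(0,V]$. Let player 1 follow his equilibrium strategy until it would take his total to $s$ or more, or until stage $T$ arrives. At that point he moves to exactly $s$ and stops.

Couple this play with equilibrium play by using the same random draws. Suppose $Y<s$ in equilibrium play. Before the switch, the two plays coincide. In any announcement after the switch, player 1 has a total of at least $s$ in both plays. By induction on stages, he is the announced leader in both, and player 2 makes the same bids in both. So the deviation wins.

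The same argument applies to player 2. Hence
$$A(s):=u_1+s-V\Pr[Y<s]\ge0,\qquad D(s):=u_2+s-\Pr[X<s]\ge0 .$$
Both inequalities hold trivially for $s>V$.

Let $\bar A$ and $\bar D$ be the averages over $s\in\{\delta,2\delta,\dots,1\}$. Then
$$\bar A=u_1+\tfrac{1+\delta}2-V+V\,\mathbb E\min\{Y,1\},\qquad \bar D=u_2+\tfrac{1+\delta}2-1+\mathbb E\min\{X,1\}.$$
Adding these and using $u_1+Vu_2=V-\mathbb E[X]-V\,\mathbb E[Y]$ gives
$$\bar A+\bar D+(V-1)u_2+\mathbb E(X-1)^++V\,\mathbb E(Y-1)^+=\delta. \tag{6}$$
Every term on the left is nonnegative. Put $e=u_1-(V-1)$. The formulas for $\bar A$ and $\bar D$, together with (6), give
$$\big|\mathbb E[X]-\tfrac12+u_2\big|\le\tfrac\delta2,\qquad \big|V\,\mathbb E[Y]-\tfrac12+e\big|\le\tfrac\delta2 .$$

It remains to bound $u_2$ and $e$, both of which are at most $1$. Since $D(s)\ge(u_2+s-1)^+$, we have $\delta\ge\bar D\ge u_2^2/2$. Thus $0\le u_2\le\sqrt{2\delta}$. In the same way, $A(s)\ge(e+s-1)^+$ gives $e\le\sqrt{2\delta}$.

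For a lower bound on $e$, let $b$ be the smallest grid number at least $\sqrt\delta$. By (6) and Markov's inequality, $V\Pr[Y\ge1+b]\le\sqrt\delta$. Then $A(1+b)\ge0$ gives $e\ge-b-\sqrt\delta\ge-3\sqrt\delta$. Therefore
$$\Big|R-\frac12-\frac1{2V}\Big|\le\delta+\sqrt{2\delta}+3\sqrt\delta\le6\sqrt\delta. \qquad ∎$$
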